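# As Different As Can Be

Claude

*Autonomous unpublished manuscript*

## The Possible Distance Correlations Between Topological Summaries

**Abstract.** A random persistence diagram can be analysed with many distances, and Turner and Spreemann compare these through their table of pairwise distance correlations. We ask which tables are possible, and answer the question up to boundary points for Wasserstein, bottleneck, landscape, Betti curve, scale space and sliced Wasserstein distances. The only constraints are those that would hold for unrelated metrics on unrelated data. The table is positive semidefinite, and the block belonging to the summaries of negative type is a limit of completely positive semidefinite matrices. This follows from a realisation theorem in which each summary sees its own prescribed geometry on a single family of diagrams. In particular, the summaries can rank pairwise distances in arbitrary unrelated orders. Even the two usual conventions for the 1-Wasserstein distance can have distance correlation $-1+O(1/n)$ on $n$ diagrams, and this order is optimal.

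## 1 Introduction

Before doing statistics with persistent homology, one has to decide how far apart two diagrams are. Turner and Spreemann [15] measured the effect of this decision by applying several distances to the same random diagram and tabulating their distance correlations. Their tables show regular patterns. No entry is negative, the $p=1$ and $p=2$ versions of a summary tend to agree, and the sliced Wasserstein distance follows the Wasserstein distance. Non-negativity was observed again for graph pseudometrics in [8].

One might suspect that some of this is forced. All the distances are computed from one diagram, most of them determine it, and several are linked by stability inequalities. This suggests a question: *as the law of the diagram varies, which tables can occur?*

We show that the common origin of the summaries forces nothing. For example, every positive definite $3\times3$ correlation matrix is exactly the table of the 1-Wasserstein, 2-Wasserstein and bottleneck distances of some random diagram. The 1-Wasserstein and sliced Wasserstein distances can have any correlation in $(-1,1)$. Agreement between summaries is therefore information about the data.

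Previous comparisons of summaries concern distortion. Bubenik [3] showed that the landscape sup distance can be arbitrarily small relative to the bottleneck distance, and Carrière and Bauer [5] obstructed bi-Lipschitz Hilbert space representations. Bubenik and Wagner [4] embedded every finite metric space in bottleneck space, and Bilu and Linial [1] studied prescribed orderings of Euclidean distances. Those realisation results control one metric at a time. Lyons [11] showed that failure of negative type permits negative distance covariance with a suitably chosen second variable. Here there is no second variable to choose, since all the metrics are evaluated on the same diagrams. The analogous question for rank correlations is known as the compatibility problem [9]. We know of no earlier treatment for topological summaries.

Our diagrams are large and artificial. They show what cannot be proved without assumptions on the data, and they say nothing about the particular random models in [15].

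## 2 Background theory

### 2.1 Topological summary statistics

A *diagram* is a finite multiset of points $(b,d)\in\mathbb R^2$ with $b<d$. We also regard it as a counting measure and as a collection of bars $[b,d)$. We use the following distances, all taken from [15], and call them *summaries*.

- The **Wasserstein distance** $W_p$, for $1\le p\le\infty$, uses the $\ell^p$ norm on the plane. Points may be matched to the diagonal.
- The **landscape distance** $\Lambda_p$, for $1\le p\le\infty$, is the $L^p(\mathbb N\times\mathbb R)$ distance between landscapes [2]. Here $\lambda_j(t)$ is the $j$th largest of the numbers $\min(t-b,d-t)_+$.
- The **Betti curve distance** $B_p$, for $1\le p<\infty$, is the $L^p(\mathbb R)$ distance between the functions counting the bars that contain $t$. It is a pseudometric.
- The **scale space distance** $P_\sigma$, for $\sigma>0$, is the norm of $D-E$ for the bilinear form of [12]. Rewritten for two bars with midpoints $x,x'$ and lengths $l,l'$, that form is
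$$\frac1{4\pi\sigma}\,e^{-(x-x')^2/4\sigma}\,e^{-(l^2+l'^2)/16\sigma}\sinh\frac{ll'}{8\sigma}.\tag{2.1}$$
- The **sliced Wasserstein distance** [6] is
$$\mathrm{SW}(D,E)=\frac1{2\pi}\int_{S^1}\int_{\mathbb R}|F_{D-E}(\theta,s)|\,ds\,d\theta.\tag{2.2}$$
Here $F_\nu(\theta,s)=(\nu-\Pi_*\nu)\{x:x\cdot\theta\le s\}$, and $\Pi$ is orthogonal projection onto the diagonal. The associated **kernel distance** is $K_\tau=(2-2e^{-\mathrm{SW}/2\tau^2})^{1/2}$, for $\tau>0$.

We use two stability inequalities: $\Lambda_\infty\le W_\infty$ [2, Theorem 13] and $\mathrm{SW}\le2\sqrt2\,W_1$ [6, Theorem 3.3].

A *list* is a finite sequence $d_1,\dots,d_m$ of distinct summaries containing at most one of $\mathrm{SW}$ and the $K_\tau$. The restriction is natural because these are increasing functions of one another.

The *exponent* $e_i$ of $d_i$ is $p$ for $W_p,\Lambda_p,B_p$ with $p<\infty$. It is $2$ for $P_\sigma$ and $K_\tau$, and $1$ for $\mathrm{SW},W_\infty,\Lambda_\infty$. We call $\rho_i=d_i^{e_i}$ the *cost*.

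### 2.2 Distance correlation

Let $X,X'$ be independent random diagrams with law $\mu$. For a symmetric $f\in L^2(\mu\otimes\mu)$, put
$$f^\mu(x,x')=f(x,x')-\mathbb Ef(x,X')-\mathbb Ef(X,x')+\mathbb Ef(X,X').$$
This *double centring* is an orthogonal projection that annihilates constants. The distance correlation [14, 11] of two summaries is
$$\operatorname{dcor}(d_i,d_j)=\frac{\langle d_i^\mu,d_j^\mu\rangle}{\|d_i^\mu\|\,\|d_j^\mu\|}.$$
As in [15], lower case means that no square root is taken.

The matrix of these numbers is the *table* of $\mu$. We only consider laws for which every $d_i$ is square integrable and every $d_i^\mu$ is non-zero. The table of a finite sample is that of its empirical law.

### 2.3 Negative type

A distance has *negative type* if $\sum\alpha_x\alpha_yd(x,y)\le0$ for all finitely supported $\alpha$ with sum zero. In that case $-d^\mu$ is a Gram kernel [11, Proposition 3.5]; see also [13].

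Let $N$ be the set of indices $i$ for which $d_i$ is one of
$$\Lambda_p\ (p\le2),\qquad B_p\ (p\le 2),\qquad P_\sigma,\qquad \mathrm{SW},\qquad K_\tau.$$
These have negative type, since they are distances in $L^p$ spaces with $1\le p\le2$.

A matrix is *completely positive semidefinite* (cpsd) if it equals $(\operatorname{tr}M_iM_j)_{i,j}$ for some real positive semidefinite matrices $M_i$ of a common size. Up to size four, the cpsd matrices are exactly the positive semidefinite matrices with non-negative entries. From size five on, even their closure is smaller than that set. For both facts see Laurent and Piovesan [10].

## 3 One family of diagrams, with a geometry for every summary

Write $\Omega=\{1,\dots,k\}\times\{1,\dots,n\}$, and think of $\omega=(a,u)$ as the $u$th member of class $a$.

**Theorem 3.1.** *Let $d_1,\dots,d_m$ be a list. Let $A_1,\dots,A_m$ be real symmetric $k\times k$ matrices, with $A_i$ positive semidefinite for $i\in N$. There is $\eta_0>0$ with the following property. For all $0<\eta<\eta_0$, $n\ge1$ and $\varepsilon>0$, there are diagrams $(D_\omega)_{\omega\in\Omega}$ and numbers $r_i>0$ such that*
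$$\left|\frac{\rho_i(D_\omega,D_{\omega'})}{r_i}-\bigl(1-\eta A_i(a,a')\bigr)\right|<\varepsilon\tag{3.1}$$
*for every $i$ and all distinct $\omega=(a,u)$ and $\omega'=(a',u')$.*

It is essential that $\eta_0$ does not depend on $n$. This is what allows the prescribed pattern to dominate after double centring.

Write $T_i(\omega,\omega')=1-\eta A_i(a,a')$. We take $\eta_0$ small enough that all these values lie in $[0.9,1.1]$. A family $\mathbf D=(D_\omega)$ *fits* $d_i$ if (3.1) holds for some $r_i>0$.

We may add $W_\infty$ and $\Lambda_\infty$ to the list, with matrix zero, if they are absent. If $K_\tau$ is present, we replace it by $\mathrm{SW}$ with the same matrix until the last step of the proof.

We call $\mathrm{SW}$ and the $W_p,\Lambda_p,B_p$ with $p<\infty$ the *basic* summaries. We fit these first, then the two sup distances, and then the scale space distances.

### 3.1 Juxtaposing diagrams

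All summaries are invariant under translation along the diagonal. Dilation by $t>0$ multiplies the cost of $W_p$ by $t^p$ and that of $\Lambda_p$ by $t^{p+1}$ when $p<\infty$. It multiplies the costs of $B_p,\mathrm{SW},W_\infty,\Lambda_\infty$ by $t$.

**Lemma 3.2.** *Let $\mathbf D,\mathbf E$ be families, and form the union of each $D_\omega$ with the translate of $E_\omega$ by $(y,y)$. As $y\to\infty$, the basic costs and the costs $P_\sigma^2$ of the new family tend to the sums of the costs of $\mathbf D$ and $\mathbf E$. For $W_\infty$ and $\Lambda_\infty$ they tend to the maxima.*

*Proof.* For large $y$, matching points from different parts costs more than sending both to the diagonal. This gives equality for the Wasserstein distances. The landscapes of the two parts have disjoint supports, as do their Betti curves. The cross terms in (2.1) tend to zero.

For $\mathrm{SW}$, the integrand in (2.2) is
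$$\bigl|F_{D_\omega-D_{\omega'}}(\theta,s)+F_{E_\omega-E_{\omega'}}(\theta,s-y\,\theta\cdot(1,1))\bigr|.$$
Both terms are bounded and are supported on $s$-intervals of bounded length. These intervals are eventually disjoint unless $\theta\cdot(1,1)=0$. Apply dominated convergence in $\theta$. ∎

We call this operation *juxtaposition* and calculate as though the limits were attained. This is harmless, because we juxtapose finitely many families and fitting consists of finitely many strict inequalities.

### 3.2 Model kernels

Let $V$ be a finite set. Let $\kappa:V^2\to[0,\infty)$ be symmetric, zero on the diagonal and not identically zero. Write $\bar\kappa>0$ for its mean, and put $Q(\alpha)=\sum\alpha_v\alpha_{v'}\kappa(v,v')$. Call $\kappa$ *indefinite* if $Q(\alpha)>0$ for some $\alpha$ with sum zero.

**Lemma 3.3.** *Let $A$ be a symmetric $k\times k$ matrix. Suppose that $A$ is positive semidefinite or that $\kappa$ is indefinite. For all $\eta>0$ below a threshold depending only on $A$ and $\kappa$, and all $n$, there are $V$-valued random variables $(X_\omega)_{\omega\in\Omega}$ with*
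$$\mathbb E\,\kappa(X_\omega,X_{\omega'})=\bar\kappa\,(1-\eta A(a,a'))\qquad(\omega\ne\omega').$$

*Proof.* Write $A=\sum_{l=1}^ks_lx_lx_l^{\mathsf T}$ with $s_l=\pm1$, taking all signs positive if $A$ is positive semidefinite. The form $Q$ is negative at some difference of two point masses. Hence in either case there are vectors $\alpha_l$ with sum zero and $Q(\alpha_l)=-s_l$.

Choose $l\in\{1,\dots,k\}$ and a sign $\xi$ uniformly and independently. Given these, let the $X_\omega$ be independent, with $X_{(a,u)}$ having law
$$\mathrm{unif}_V+\xi\sqrt{k\eta\bar\kappa}\;x_l(a)\,\alpha_l.$$
This is a probability vector for small $\eta$. Averaging over $\xi$ removes the linear terms, so the required expectation equals $\bar\kappa+\eta\bar\kappa\sum_lx_l(a)x_l(a')Q(\alpha_l)$. ∎

Give each basic summary $d_i$ a model $(V_i,\kappa_i)$ as follows.

| Summary | $V$ | $\kappa(v,v')$ for $v\ne v'$ |
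|---|---|---|
| $\mathrm{SW}$ | $\{0,1\}$ | $1$ |
| $B_p,\ \Lambda_p$ | $\{0,1,2\}$ | $\lvert v-v'\rvert^p$ |
| $W_p$ | the six pairs of corners of a unit square | $1$ between a side and a diagonal, otherwise $2$ |

The last model is the building block of the first counterexample to negative type in [15]. Between corners, $\|x-x'\|_p^p$ is $1$ along a side and $2$ across a diagonal. Thus $\kappa$ is the optimal matching cost within the square for every finite $p$.

The model is indefinite whenever $i\notin N$. For $|v-v'|^p$, the vector $(1,-2,1)$ gives $Q=2(2^p-4)$. For the square, weights $2$ on diagonals and $-1$ on sides give $Q=8$.

We now fix $\eta_0$ so that Lemma 3.3 applies to $(\kappa_i,A_i)$ for every basic summary in the list. No further restriction on $\eta_0$ will be needed.

### 3.3 Betti curves, Wasserstein distances and landscapes

The main step is to realise each model by diagrams that the other summaries barely distinguish.

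**Proposition 3.4.** *Let $\gamma>0$. For each basic summary $d_j$ in the list there are diagrams $G_j(v)$, $v\in V_j$, and numbers $w_j,r_j>0$ such that*
$$\left|\frac{w_j\,\rho_i(G_j(v),G_j(v'))}{r_i}-\mathbf 1_{i=j}\,\kappa_j(v,v')\right|<\gamma\tag{3.2}$$
*for all basic $d_i,d_j$ in the list and all $v,v'\in V_j$.*

*Proof.* Arrange the summaries in five groups, in this order:
$$B_1;\qquad \mathrm{SW};\qquad\text{the }W_p;\qquad\text{the }\Lambda_p;\qquad\text{the }B_p\text{ with }p>1.$$
For each non-empty group we construct $G_j,w_j,r_j$, depending on an integer $R\to\infty$, such that:

1. inequality (3.2) holds for $i,j$ in the group when $R$ is large;
2. $r_j\to\infty$;
3. $w_j\rho_i(G_j(v),G_j(v'))\to0$ whenever $i$ is in an earlier group.

This suffices. Fix $R$ for one group after another, so that at each stage all earlier choices are constants. Property 2 then gives (3.2) for $i$ in the current group and $j$ earlier. Property 3 gives it for $j$ in the current group and $i$ earlier.

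A group may contain several distinct exponents $p_j$. To separate them, put $z_j=\lceil e^{Lp_j}\rceil$ and $c_j=e^{-Lp_j^2/2}$. Then
$$\frac{c_jz_j^{p_i}}{c_iz_i^{p_i}}\le2^{p_i}e^{-L(p_i-p_j)^2/2}.$$
Before choosing $R$, fix $L$ so large that these ratios are less than $\gamma/\max\kappa_i$ for $i\ne j$. In the last three groups, property 1 will follow from
$$\frac{w_j\rho_i(G_j(v),G_j(v'))}{r_i}\longrightarrow\frac{c_jz_j^{p_i}}{c_iz_i^{p_i}}\,\kappa_i(v,v').\tag{3.3}$$

**The distance $B_1$.** Let $G(v)$ consist of $v$ copies of $[0,1)$, and take $w=r=R$.

**The distance $\mathrm{SW}$.** Take $G(0)=\{(0,3),(1,2)\}$ and $G(1)=\{(0,2),(1,3)\}$. Their Betti curves agree. Their sliced distance $c$ is positive, because half-planes with normal near $(-1,1)$ separate $(0,3)$ from all the other points and from their diagonal projections. Take $w=R$ and $r=cR$.

**The distances $W_p$.** Consider the $R^2$ unit squares with lower left corners $(5g,5h+10R)$, where $1\le g,h\le R$. Give each square $S$ a sign $\xi_S$. For $v\in V$, let $G(v)$ contain the pair of corners $v$ in each positive square and the complementary pair in each negative square. Complementation preserves $\kappa$.

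We claim that
$$W_p(G(v),G(v'))^p=R^2\kappa(v,v').$$
Matching within squares gives the upper bound. Any other matched pair, including a match to the diagonal, has length at least $4$. Charge half its cost to the square of each off-diagonal endpoint. Every square is then either matched internally or charged at least $2\ge\kappa(v,v')$. This proves the lower bound.

As a signed measure, $G(v)-G(v')=\sum_S\xi_S\nu_S$, where $\nu_S$ is the copy of $v-v'$ in $S$. Each $\nu_S$ has total mass zero. Let $f_S$ denote either $F_{\nu_S}(\theta,\cdot)$ or the signed Betti curve
$$s\mapsto\nu_S\{b\le s\}-\nu_S\{d\le s\}.$$
In both cases $f_S$ is bounded by an absolute constant and vanishes outside two intervals of length at most $\sqrt2$. All these intervals lie in one interval of length $O(R)$. For independent uniform signs, Cauchy–Schwarz gives
$$\mathbb E\int\Bigl|\sum_S\xi_Sf_S\Bigr|\le O(R^{1/2})\Bigl(\sum_S\int f_S^2\Bigr)^{1/2}=O(R^{3/2}),$$
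uniformly in $\theta$. Integrate over $\theta$ and sum over the finitely many pairs $v,v'$. It follows that for some choice of signs, all $B_1$ and $\mathrm{SW}$ distances between the $G(v)$ are $O(R^{3/2})$.

Let $G_j$ be the dilate of $G$ by $z_j$, and put $w_j=c_jR^{-7/4}$ and $r_j=c_jz_j^{p_j}R^{1/4}$. Then (3.3) is an equality, and the weighted earlier costs are $O(R^{-1/4})$.

**The distances $\Lambda_p$.** Let $G_j(v)$ be the single bar $[0,2R+z_jv)$. Two of the resulting landscapes differ by exactly $z_j|v-v'|$ on $[R+z_j,2R]$. They agree outside $[R,2R+2z_j]$ and differ by at most $2z_j$ everywhere. Hence
$$\Lambda_p(G_j(v),G_j(v'))^p=Rz_j^p|v-v'|^p+O(1).$$
All earlier costs are bounded, since just one death time moves, by at most $2z_j$. Take $w_j=c_jR^{-1/2}$ and $r_j=c_jz_j^{p_j}R^{1/2}$.

**The distances $B_p$ with $p>1$.** Let $G_j(v)$ consist of $Rz_jv$ copies of $[0,1)$. The cost for $B_p$ is $(Rz_j)^p|v-v'|^p$, while every earlier cost is $O(R)$. Choose $q>1$ smaller than all exponents in this group. Take $w_j=c_jR^{-q}$ and $r_j=c_jz_j^{p_j}R^{p_j-q}$. ∎

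**Corollary 3.5.** *Some family fits all the basic summaries in the list.*

*Proof.* Let $X^j$ be given by Lemma 3.3 for $(\kappa_j,A_j)$, and put
$$S_i(\omega,\omega')=\sum_jw_j\,\mathbb E\,\rho_i\bigl(G_j(X^j_\omega),G_j(X^j_{\omega'})\bigr).$$
If there are $s$ basic summaries, (3.2) gives $|S_i/r_i-\bar\kappa_iT_i|<s\gamma$ for $\omega\neq\omega'$. Choose $\gamma$ so that $s\gamma<\varepsilon\bar\kappa_i$ for all $i$.

The array $S_i$ is a finite linear combination of the cost arrays of the families $(G_j(x_\omega))_\omega$, where $x\in V_j^\Omega$. Its coefficients are non-negative and do not depend on $i$. Approximate them by non-negative rationals, clear denominators, and juxtapose the corresponding numbers of copies. ∎

### 3.4 The bottleneck and landscape sup distances

Each pair of indices will get its own location along the diagonal, in the manner of the Fréchet embedding used in [4]. We also need a small instance of the gap between $\Lambda_\infty$ and $W_\infty$ found in [3].

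**Proposition 3.6.** *Some family fits $W_\infty$, $\Lambda_\infty$ and all the basic summaries in the list.*

*Proof.* Put
$$E^+=\{(-9,7),(-7,9)\},\qquad E^-=\{(-8,8),(-6,6)\},\qquad E^0=\{(-8.5,7.5),(-6.5,7.5)\}.$$
Then $W_\infty(E^0,E^\pm)\le3/2$. The point $(-6,6)$ is at distance at least $3$ from both points of $E^+$ and from the diagonal, so $W_\infty(E^+,E^-)=3$.

The landscapes of $E^+$ are $(8-||t|-1|)_+$ and $(7-|t|)_+$. Those of $E^-$ are $(8-|t|)_+$ and $(6-|t|)_+$. Thus $\Lambda_\infty(E^+,E^-)\le1$.

Also put $H^-=\{(-3,3)\}$, $H^0=\{(-3.5,3.5)\}$ and $H^+=\{(-4,4)\}$. Both sup distances equal $1$ between $H^+$ and $H^-$, and $1/2$ between $H^0$ and $H^\pm$.

Denote the two target arrays by $T_W$ and $T_\Lambda$. For each unordered pair $\{\omega,\omega'\}$, form two families:

- assign $E^+$ to $\omega$, $E^-$ to $\omega'$ and $E^0$ to all other indices, and dilate by $T_W(\omega,\omega')/3$;
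- do the same with $H^+,H^-,H^0$, and dilate by $0.7\,T_\Lambda(\omega,\omega')$.

Juxtapose all these families to obtain $\mathbf E$. For a given pair, its own first family contributes $T_W\ge0.9$ to $W_\infty$, and every other family contributes at most $0.77$. Its own second family contributes $0.7\,T_\Lambda\ge0.63$ to $\Lambda_\infty$, and every other family contributes at most $0.55$. So the two sup distances of $\mathbf E$ are exactly $T_W$ and $0.7\,T_\Lambda$.

Take $\mathbf D$ from Corollary 3.5. Dilate $\mathbf E$ until all its sup distances between distinct indices exceed the bottleneck diameter of $\mathbf D$. Now juxtapose it with $M$ copies of $\mathbf D$. The sup distances remain those of $\mathbf E$. The basic costs, divided by $M$, tend to those of $\mathbf D$ as $M\to\infty$. ∎

### 3.5 Persistence scale space kernels

For this step we use many very short bars. Let $f:\mathbb R\to[0,1]$ be piecewise continuous with compact support. Let $Z_M(f)$ consist of the non-empty bars
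$$\bigl[\,j/M,\ (j+f(j/M))/M\,\bigr),\qquad j\in\mathbb Z.$$
These bars are disjoint and have length at most $1/M$. Their total length tends to $\int f$. By (2.1) and convergence of Riemann sums,
$$P_\sigma(Z_M(f),Z_M(g))^2\longrightarrow q_\sigma(f-g),\tag{3.4}$$
where
$$q_\sigma(h)=\frac1{32\pi\sigma^2}\iint h(x)h(y)e^{-(x-y)^2/4\sigma}\,dx\,dy.$$

**Lemma 3.7.** *There are bounded, non-negative, piecewise continuous, compactly supported functions $f_\omega$ and numbers $r_i>0$ such that*
$$\bigl|q_{\sigma_i}(f_\omega-f_{\omega'})/r_i-T_i(\omega,\omega')\bigr|<\varepsilon$$
*for all $\omega\ne\omega'$ and every $d_i=P_{\sigma_i}$ in the list.*

*Proof.* All indices $i,j$ here refer to scale space distances. Write $A_j$ as the Gram matrix of vectors $v_a$, and let $(\mathbf e_\omega)$ be orthonormal. The vectors
$$x^j_\omega=\Bigl(\sqrt{\eta/2}\;v_a,\ \sqrt{(1-\eta A_j(a,a))/2}\;\mathbf e_\omega\Bigr)$$
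satisfy $\|x^j_\omega-x^j_{\omega'}\|^2=T_j(\omega,\omega')$ for $\omega\ne\omega'$.

For $\zeta>0$, let $g_{\zeta,R}(x)=R^{-1/2}\cos(\zeta x)\mathbf 1_{[0,R]}(x)$. The product formula for cosines and the Fourier transform of the Gaussian give
$$q_\sigma(g_{\zeta,R})\to C_\sigma e^{-\sigma\zeta^2}\qquad(R\to\infty),$$
where $C_\sigma>0$ does not depend on $\zeta$.

Fix $S>\max_j\sigma_j$, and put $\zeta_j^2=L(S-\sigma_j)$ and $w_j=e^{-L\sigma_j^2/2}$. Then
$$\frac{w_je^{-\sigma_i\zeta_j^2}}{w_ie^{-\sigma_i\zeta_i^2}}=e^{-L(\sigma_i-\sigma_j)^2/2}.\tag{3.5}$$
With $l$ running over the coordinates of the vectors, define
$$f_\omega=f_0+\sum_{j,l}\sqrt{w_j}\;x^j_\omega(l)\,g_{\zeta_j,R}(\,\cdot-y_{j,l}).$$
Here $f_0$ is a multiple of the indicator of an interval, chosen to make every $f_\omega$ non-negative.

As the points $y_{j,l}$ move apart, and then $R\to\infty$, we get
$$q_{\sigma_i}(f_\omega-f_{\omega'})\to C_{\sigma_i}\sum_jw_je^{-\sigma_i\zeta_j^2}\,T_j(\omega,\omega').$$
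By (3.5), the terms with $j\ne i$ are negligible relative to the term $j=i$ if $L$ was chosen large enough. ∎

### 3.6 The sliced Wasserstein kernel and the end of the proof

*Proof of Theorem 3.1.* Take $\mathbf D$ from Proposition 3.6. For small $t>0$, let $\mathbf D_t$ be the juxtaposition of $\lceil t^{-1/2}\rceil$ copies of its dilate by $t$. This family fits the same summaries, with the same normalised errors. Its costs for $W_1$, $B_p$ and $\mathrm{SW}$ are those of $\mathbf D$ multiplied by $\lceil t^{-1/2}\rceil t\sim t^{1/2}$. By (2.1), one dilated copy has scale space costs $O(t^2)$, so those of $\mathbf D_t$ are $O(t^{3/2})$.

Take $f_\omega$ from Lemma 3.7, or $f_\omega=0$ if the list contains no $P_\sigma$. Put $\mathbf Z_t=(Z_M(t^{2/3}f_\omega))_\omega$. For fixed small $t$ and $M\to\infty$, its costs behave as follows.

- For $W_1$, $B_p$ and $\mathrm{SW}$ they are bounded by a constant times the total length of the bars, and so are $O(t^{2/3})$. For $B_p$ this uses that the Betti curves take only the values $0$ and $1$.
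- For $W_p$ with $1<p\le\infty$, and for every $\Lambda_p$, they tend to zero. Indeed, the total length is bounded and each bar has length at most $1/M$.
- For $P_\sigma$ they tend to $t^{4/3}q_\sigma(f_\omega-f_{\omega'})$, by (3.4).

Choose $M=M(t)$ sufficiently large and juxtapose $\mathbf D_t$ with $\mathbf Z_t$. Since $t^{2/3}=o(t^{1/2})$, the family $\mathbf Z_t$ is negligible for every summary already fitted. Since $t^{3/2}=o(t^{4/3})$, the family $\mathbf D_t$ is negligible for every $P_\sigma$ in the list. So the juxtaposition fits the whole list for small $t$, with normalised errors bounded away from $\varepsilon$.

Finally, suppose that $K_\tau$ was replaced by $\mathrm{SW}$. All sliced distances in our family are $O(t^{1/2})$, so
$$K_\tau^2=\tau^{-2}\,\mathrm{SW}\,\bigl(1+O(t^{1/2})\bigr).$$
The family therefore fits $K_\tau$ for small $t$. ∎

*Remark.* These diagrams arise from flag filtrations like those in [15]. Translate so that all births are positive. For each bar $[b,d)$, take a separate four-cycle with edge weights $b$ and diagonal weights $d$. Give all remaining edges one weight exceeding every death time. The degree-one diagram of this weighted complete graph is the given one.

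## 4 Distance correlation between different topological summaries

### 4.1 Orderings

**Corollary 4.1.** *For each summary in a list, choose any linear order on the two-element subsets of $\{1,\dots,k\}$. There are $k$ diagrams whose pairwise distances, under each summary, increase strictly in the order chosen for it.*

*Proof.* For $a\ne a'$, let $-A_i(a,a')$ be the rank of $\{a,a'\}$ in the $i$th order. Put $A_i(a,a)=k^3$. These matrices are diagonally dominant, hence positive semidefinite. Apply Theorem 3.1 with $n=1$ and $\varepsilon<\eta/2$. ∎

Nearest neighbours and the merge orders of single or complete linkage clustering can thus be chosen separately for each summary. The corollary also shows that Theorem 3.1 would be false for a list containing two sliced Wasserstein variants.

### 4.2 The possible tables

Let $\mathcal C$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal whose $N\times N$ block is a limit of cpsd matrices. Interiors are taken in the affine space of symmetric matrices with unit diagonal.

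**Theorem 4.2.** *For every list, the set $\mathcal T$ of tables of random diagrams satisfies*
$$\operatorname{int}\mathcal C\subset\mathcal T\subset\mathcal C,\qquad\overline{\mathcal T}=\mathcal C.$$
*Every interior point of $\mathcal C$ is the table of a random diagram with finitely many values. Tables of finite samples are dense in $\mathcal C$.*

We first translate Theorem 3.1 into a statement about centred kernels. A similar linearisation of nearly constant distances occurs in the high-dimensional analysis of distance covariance [7].

Given a family $(D_\omega)$ and a probability vector $\pi$ on the classes, let $\mu$ be the law of $D_{(a,u)}$, where $a\sim\pi$ and $u$ is independent and uniform.

**Lemma 4.3.** *Let the $A_i$ be as in Theorem 3.1, and let $\delta>0$. There are $n$, a family of distinct diagrams, and constants $t_i>0$ such that, for every $\pi$ and every $i$,*
$$\|-t_id_i^\mu-A_i^\pi\|_{L^2(\mu\otimes\mu)}<\delta.$$

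*Proof.* Apply Theorem 3.1 with $\varepsilon=\eta^2$ and $\eta$ small, and put $t_i=e_i/(\eta r_i^{1/e_i})$. The diagrams are distinct because their costs are positive. By Taylor expansion,
$$\frac{e_i}{\eta}-t_id_i(D_\omega,D_{\omega'})-A_i(a,a')$$
is $O(\eta)$ when $\omega\ne\omega'$ and $O(1/\eta)$ when $\omega=\omega'$. The constants do not depend on $n$. The event $\omega=\omega'$ has probability at most $1/n$, so the $L^2$ norm is $O(\eta+1/(\eta\sqrt n))$.

Double centring removes the constant term and does not increase the norm. Choose $\eta$ small and then $n$ large. ∎

*Proof of Theorem 4.2.* A table is a Gram matrix of unit vectors. For $i\in N$, the kernel $-d_i^\mu/\|d_i^\mu\|$ defines a positive Hilbert–Schmidt operator on $L^2(\mu)$. Compressing these operators to large finite-dimensional subspaces approximates the $N\times N$ block by cpsd matrices. Thus $\mathcal T\subset\mathcal C$.

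Let $\mathcal G$ consist of the matrices $(\operatorname{tr}M_iM_j)$, where the $M_i$ are real symmetric matrices of a common size, $\operatorname{tr}M_i^2=1$, and $M_i$ is positive semidefinite for $i\in N$. Direct sums show that $\mathcal G$ is convex. It contains the identity and every matrix obtained from the identity by changing one symmetric pair of zeros to ones. It therefore has non-empty interior.

We check that $\overline{\mathcal G}=\mathcal C$. Clearly $\mathcal G\subset\mathcal C$, and $\mathcal C$ is closed and convex. Given a member of $\mathcal C$, mix it slightly with the identity and then perturb its $N\times N$ block. This gives a nearby positive definite matrix with unit diagonal whose block is cpsd, represented by some $M_i$, $i\in N$. Write the whole matrix as the Gram matrix of vectors $v_i$. The assignment $v_i\mapsto M_i$, $i\in N$, is an isometry on the span of those vectors. Extend it by mapping the orthogonal complement isometrically to diagonal matrices in a new block. The images of the $v_i$ show that the matrix lies in $\mathcal G$.

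By convexity, $\operatorname{int}\mathcal C=\operatorname{int}\mathcal G$, and this set is dense in $\mathcal C$.

Now let $C\in\operatorname{int}\mathcal C$. Choose a simplex $\Sigma$ with vertices $C^0,\dots,C^L\in\mathcal G$ that contains $C$ in its interior. Represent $C^l$ by matrices $M_i^l$, padded with zeros to a common size $s$. Take as classes the triples $(l,b,\xi)$ with $1\le b\le s$ and $\xi=\pm1$, and put
$$A_i\bigl((l,b,\xi),(l',b',\xi')\bigr)=\mathbf 1_{l=l'}\,\xi\xi'\,M_i^l(b,b').$$
These matrices are positive semidefinite for $i\in N$.

For $x\in\Sigma$ with barycentric coordinates $y_l$, give class $(l,b,\xi)$ probability $\sqrt{y_l}/(2sZ)$, where $Z=\sum_l\sqrt{y_l}\le\sqrt{L+1}$. The signs make each $A_i$ centred already, and
$$\langle A_i,A_j\rangle=\frac{\sum_ly_lC^l_{ij}}{s^2Z^2}=\frac{x_{ij}}{s^2Z^2}.$$
In particular, the norms $\|A_i\|$ are bounded below uniformly in $x$.

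Lemma 4.3 now provides one finite family whose table $\Phi(x)$ under these weights is continuous in $x$ and satisfies
$$\|\Phi(x)-x\|<\operatorname{dist}(C,\partial\Sigma)\qquad(x\in\Sigma).$$
The map $x\mapsto C+x-\Phi(x)$ sends $\Sigma$ into itself. Brouwer's theorem gives a fixed point, and there $\Phi(x)=C$.

Finally, the same construction with a single matrix $C^0\in\mathcal G$ uses a uniform law. It therefore approximates $C^0$ by tables of finite samples. ∎

When $|N|\le4$ the answer is especially simple.

**Corollary 4.4.** *Suppose that $|N|\le4$. Every positive definite matrix with unit diagonal and positive entries in its $N\times N$ block is a table. In particular, any finite set of distinct Wasserstein distances can be made pairwise uncorrelated on one random diagram.*

For $|N|\ge5$, the facts in Section 2.3 give additional constraints beyond positive semidefiniteness and non-negativity. These already apply to $\Lambda_1,\Lambda_2,B_1,B_2,P_\sigma$. The theorem also shows that no summary outside our negative type class has negative type. This includes $\Lambda_p$ on diagrams for $2<p<\infty$, a range not treated in [15].

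### 4.3 How negative can a sample correlation be?

Let $W_1'$ be the 1-Wasserstein distance defined with the $\ell^\infty$ norm on the plane. Both conventions are in common use, and $W_1'\le W_1\le2W_1'$.

**Theorem 4.5.**

*(a) Any two non-zero pseudometrics on a sample of size $n\ge2$ have distance correlation at least $-1+2/(n-1)$.*

*(b) Let $d_1,d_2$ be a list with $1\notin N$, or let $(d_1,d_2)=(W_1,W_1')$. There is a constant $C$ such that, for every even $n$, some sample of $n$ diagrams has $\operatorname{dcor}(d_1,d_2)\le-1+C/n$.*

*Proof.* (a) Let $\Delta$ be a distance matrix, with row means $a_j$ and overall mean $a$. Let $H=I-\mathbf 1\mathbf 1^{\mathsf T}/n$ and $M=-H\Delta H$. The triangle inequality gives $\Delta_{jl}\le a_j+a_l$, so
$$n^{-2}\|M\|^2=\operatorname{mean}(\Delta_{jl}^2)-2\operatorname{mean}(a_j^2)+a^2\le a^2.$$
This is Lyons's bound [11, Proposition 2.3]. On the other hand, $\langle M,H\rangle=\operatorname{tr}M=na$ and $\|H\|=\sqrt{n-1}$. The angle between $M$ and $H$ is therefore at most $\varphi=\arccos(1/\sqrt{n-1})$. Two such matrices make an angle of at most $2\varphi$, and $\cos2\varphi=-1+2/(n-1)$.

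(b) Divide the sample into two equal classes, labelled by $s_\omega=\pm1$. Suppose that, up to rescaling, the distances between distinct indices are
$$d_1=c_1+t_1s_\omega s_{\omega'},\qquad d_2=c_2-t_2s_\omega s_{\omega'},\tag{4.1}$$
where the positive constants $c_i,t_i$ do not depend on $n$. The centred matrices are $t_1ss^{\mathsf T}-(c_1+t_1)H$ and $-t_2ss^{\mathsf T}-(c_2-t_2)H$. Since $\|ss^{\mathsf T}\|^2=n^2$, $\langle ss^{\mathsf T},H\rangle=n$ and $\|H\|^2=n-1$, their correlation is $-1+O(1/n)$. It is enough to approximate (4.1) arbitrarily well for each $n$.

For a list, apply Theorem 3.1 with $A_1(s,s')=-ss'$ and $A_2(s,s')=ss'$, keeping $\eta$ fixed and letting $\varepsilon\to0$. Every function of $ss'=\pm1$ is affine, so the limiting distances have the form (4.1).

For $W_1$ and $W_1'$, use the six pairs of corners of $[0,1]\times[10,11]$. On these diagrams $W_1$ is the square model $\kappa$, whereas $W_1'$ is the number $\kappa'$ of corners that must move. Let $\alpha$ equal $3$ and $1$ on the two diagonals, and $-1$ on each side. The two quadratic forms at $\alpha$ are
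$$12+24-32=4\qquad\text{and}\qquad12+16-32=-4.$$

Choose a uniform sign $\xi$. Given $\xi$, draw the diagrams independently with laws $\mathrm{unif}+\xi s_\omega\alpha/18$. For distinct indices, the two expected distances are
$$\bar\kappa+s_\omega s_{\omega'}/81\qquad\text{and}\qquad\bar\kappa'-s_\omega s_{\omega'}/81.$$
All probabilities are rational. Juxtapose the possible families with multiplicities proportional to their probabilities. Both distances add exactly, by the argument in Lemma 3.2, which gives (4.1). ∎

## 5 Distance correlation to another parameter

Turner and Spreemann also rank summaries by their correlation with a real parameter $Y$ of the model. This correlation is defined as in Section 2.2, with $|Y-Y'|$ as the second distance. Every ranking is possible, even when the diagram determines the parameter.

**Theorem 5.1.** *Let $Y$ be a non-constant real random variable with finitely many values. Given a list, choose $c_i\in[-1,1]$, with $c_i\ge0$ for $i\in N$. For every $\varepsilon>0$ there is a random diagram $X$, coupled with $Y$, such that $Y$ is a function of $X$ and*
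$$|\operatorname{dcor}(d_i,Y)-c_i|<\varepsilon\qquad\text{for all }i.$$

*Proof.* Let $B(y,y')$ be the double centring of $-|y-y'|$, scaled to have norm one. It is positive semidefinite because the line has negative type. Take as classes the pairs $(y,\xi)$, with the law of $Y$ and an independent uniform sign. Put
$$A_i\bigl((y,\xi),(y',\xi')\bigr)=c_iB(y,y')+\sqrt{1-c_i^2}\;\xi\xi'.$$
Each $A_i$ is centred, has norm one, and satisfies $\langle A_i,B\rangle=c_i$. It is positive semidefinite for $i\in N$. Apply Lemma 4.3. The diagrams it provides are distinct, so $X$ determines its class and hence $Y$. ∎

The sign restriction is necessary, since the inner product of two positive Hilbert–Schmidt operators is non-negative.

## 6 Future directions

Our constructions use many bars. It would be useful to know how the set of tables shrinks when the number of bars is bounded. Positive results explaining the simulations in [15] will have to use such a restriction, or some other property of the model.

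We have not determined which boundary points of $\mathcal C$ are tables. We have also not described the tables involving several bandwidths of the sliced Wasserstein kernel. Those distances always order pairs in the same way, so they require a different construction.
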